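# TOTALLY-BALANCED AND INTERVAL MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We prove that every $n\times m$ totally-balanced matrix is the sum of at most $16\log(n+m)$ interval matrices, that is, (0,1)-matrices with the consecutive-ones property for rows or for columns. The decomposition can be found in polynomial time, and the logarithmic order is best possible. It follows that the largest determinant of a totally-balanced matrix of order $n$ is $(\Theta(\log n))^n$. It also follows that any fractional solution of a linear program on a totally-balanced matrix can be rounded to neighboring integers, without increasing its cost, so that each constraint changes by $O(\log^2(n+m))$. Costs and right-hand sides are arbitrary. An error of order $\log^{3/2}(n+m)$ can be unavoidable, even for location matrices of trees. The exact order of this error remains open.

KEY WORDS & PHRASES: *Totally-balanced matrices, interval matrices, integer programming, determinants, discrepancy*

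## 1. INTRODUCTION

The *graph* of a (0,1)-matrix has the rows and columns as vertices and the ones as edges. The matrix is *totally-balanced* if this graph has no chordless cycle of length six or more. It is a *row-interval matrix* if the columns can be ordered so that the ones of each row are consecutive. The transpose of such a matrix is a *column-interval matrix*, and both kinds are called *interval matrices*. Throughout, $A$ is $n\times m$, $N=n+m$, and $\log$ has base 2.

EXAMPLE 1.1. Place clients at vertices of a tree with edge lengths, and give each possible facility a site on the tree and a radius. Put $a_{ij}=1$ when client $i$ is within the radius of facility $j$. By a theorem of GILES [6] this matrix is totally-balanced. If the tree is a path, it is an interval matrix and hence totally unimodular. □

EXAMPLE 1.2. For points $p_1,\dots,p_m$ and $q_1,\dots,q_n$ in the plane, the *dominance matrix* has $a_{ij}=1$ when $p_j\le q_i$ in both coordinates. It is a special case of Example 1.1. Put facility $j$, with radius $r_j$, at position $y_j$ on a path, and attach client $i$ at position $s_i$ by an edge of length $\ell_i$. For large $M$ choose

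$$(r_j+y_j,\;r_j-y_j)=(M,M)-p_j,\qquad(\ell_i+s_i,\;\ell_i-s_i)=(M,M)-q_i .$$

Then $\ell_i+|s_i-y_j|\le r_j$ if and only if $p_j\le q_i$. □

HOFFMAN, KOLEN & SAKAROVITCH [8] solve covering problems on totally-balanced matrices by a greedy algorithm. They obtain an integer optimum when the demands are integer and do not increase along the greedy ordering of the rows. For interval matrices no ordering condition is needed, and bounds of either kind may be placed on every constraint and variable. This raises two questions. How far can a totally-balanced matrix be from an interval matrix? And how much integrality remains in the general problem

$$\text{(P)}\qquad\min\{cx\mid b\le Ax\le b',\ d\le x\le d'\},$$

where $c,b,b'$ are arbitrary and the entries of $d,d'$ are integer or infinite?

In Section 2 we treat (0,1)-matrices that are sums of $k$ interval matrices. In Section 3 we prove the main result, that $k=16\lfloor\log N\rfloor$ suffices for every totally-balanced matrix. Consequently a totally-balanced matrix of order $n$ has determinant at most $(208\log 2n)^n$. Further, if $A$ is totally-balanced and (P) has an optimum, then some integer vector between $d$ and $d'$ costs no more than this optimum and violates no constraint by more than $144\log^2N+11$.

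In Section 4 we use dominance matrices to show that the number of summands and the $n$-th root of the determinant bound are best possible up to constant factors. For rounding we fall short of an exact answer, since our lower bound has order $\log^{3/2}N$.

The closest earlier structural results concern the information needed to describe a totally-balanced matrix. SPINRAD [15] showed that $\Theta(N\log^2N)$ bits are necessary and sufficient. CHAKRABORTY & JO [4] give row and column labels of $O(\log^2N)$ bits that determine the entries. Both upper bounds follow from our decomposition. The best rounding bound we know of for the whole class is $O(m^{1/4})$, which follows from MATOUŠEK [11].

For dominance matrices, rounding is Tusnády's problem in the plane. BECK [2] proved the lower bound $\Omega(\log m)$ and NIKOLOV [13] the upper bound $O(\log^{3/2}m)$. Theorem 4.5 matches the latter. We have a recollection, which we cannot support by a reference, that this planar lower bound was announced recently for random points. We therefore give a full proof but claim no priority for that theorem.

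## 2. THE ROUNDING ALGORITHM

In this section $A$ is a (0,1)-matrix given as a sum of $k\ge1$ interval matrices. Every submatrix of $A$ is then such a sum as well.

LEMMA 2.1. *For every positive integer $\beta$ there are (0,1)-matrices $L$ and $R$ with $A=L+R$, such that $L$ has rank at most $2km/\beta$ and each row of $R$ has at most $2k\beta$ ones.*

PROOF. No two summands have a one in the same position, so it suffices to treat $k=1$.

For a row-interval matrix, cut the ordered columns into $\lfloor m/\beta\rfloor$ groups of $\beta$ and a shorter remainder. In each row, let $L$ keep the groups that consist entirely of ones. The rank is at most $m/\beta$, and fewer than $2\beta$ ones are left in the row.

For a column-interval matrix, each nonzero column is an interval of the ordered rows. Sort these intervals by their first row, and cut just before the first row of every $\beta$-th one. Then sort them by their last row, and cut just after the last row of every $\beta$-th one. These at most $2m/\beta$ cuts divide the rows into segments. Fewer than $\beta$ intervals meet the rows before the first cut, and there we put $L=0$. On any other segment, let $L$ keep the intervals that cover the whole segment. Then $L$ has at most $2m/\beta$ distinct nonzero rows. An interval that meets a segment without covering it starts after its first row or ends before its last row. There are fewer than $\beta$ intervals of either kind. □

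The algorithm moves in the kernel of $L$, so that only the short rows of $R$ produce errors. The walk is of the type introduced by BANSAL [1], in the deterministic form of LEVY, RAMADAS & ROTHVOSS [10]. After subtracting $\lfloor x\rfloor$ we may assume that the vector to be rounded satisfies $x\in[0,1]^m$.

ALGORITHM R

1. Put $z:=x$.
2. Let $F=\{j\mid 0<z_j<1\}$ and $f=|F|$. If $f<12$, go to step 6.
3. Apply Lemma 2.1 with $\beta=4k$ to the columns in $F$, and extend $L$ and $R$ by zero columns. Put $e:=A(z-x)/3k$.
4. Let $V$ be the space of vectors $u$ that vanish outside $F$ and satisfy
$$Lu=0,\qquad cu=0,\qquad\sum_j(z_j-\tfrac12)u_j=0,\qquad\sum_i(Au)_i\sinh e_i=0 .$$
From an orthonormal basis of $V$ choose the vector $u$ that minimizes $\sum_i(Au)_i^2\cosh e_i$.
5. Take the largest $\delta\le1$ with $z+\delta u\in[0,1]^m$. Put $z:=z+\delta u$ and go to step 2.
6. Round each fractional $z_j$ down if $c_j\ge0$, and up otherwise.

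Write $\Phi=\sum_i\cosh e_i$.

PROPERTY 2.2. *An iteration multiplies $\Phi$ by at most $1+4\delta^2/f$.*

PROOF. We have $\dim V\ge f/2-3\ge f/4$. On $V$ we have $Au=Ru$, and each row of $R$ has squared length at most $8k^2$. Averaging over the basis gives
$$\sum_i(Au)_i^2\cosh e_i\le 32k^2\Phi/f .$$
The change in $e_i$ is $t_i=\delta(Au)_i/3k$, and $|t_i|\le1$. Hence
$$\cosh(e_i+t_i)\le\cosh e_i+t_i\sinh e_i+t_i^2\cosh e_i .$$
Summing over $i$ gives the result, since the middle terms cancel. □

PROPERTY 2.3. *There are at most $5m/4$ iterations, and the sum of $\delta^2/f$ over them is at most $\frac12\log m$.*

PROOF. An iteration increases $\sum_j(z_j-\frac12)^2$ by $\delta^2$, and each term of this sum lies between $0$ and $\frac14$. So at most $m/4$ iterations have $\delta=1$. Every other iteration makes a further coordinate integer.

The iterations with $2^{q-1}<f\le2^q$ together move at most $2^q$ coordinates. For them $\sum\delta^2\le2^q/4$, and so $\sum\delta^2/f\le\frac12$. Since $12\le f\le m$, at most $\log m$ values of $q$ occur. □

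THEOREM 2.4. *Let the (0,1)-matrix $A$ be a sum of $k$ interval matrices. For any real vectors $x$ and $c$, Algorithm R finds an integer vector $z$ with*
$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad cz\le cx,\qquad\|A(z-x)\|_\infty\le9k\log N+11 .$$

PROOF. We may assume $m\ge12$. Initially $\Phi=n$. By Properties 2.2 and 2.3 we have $\Phi\le n\exp(2\log m)$ on reaching step 6. Thus $|e_i|\le\ln2n+2\log m\le3\log N$ for the current $z$, while $cz=cx$. Step 6 changes each row by at most 11 and does not increase the cost. □

The algorithm uses polynomially many operations when real arithmetic, square roots and exponentials are counted at unit cost.

THEOREM 2.5. *If a (0,1)-matrix $A$ of order $n$ is a sum of $k$ interval matrices, then $|\det A|\le(13k)^n$.*

PROOF. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values. For given $j$, apply Lemma 2.1 with $\beta=\lceil4kn/j\rceil\le5kn/j$. Then $L$ has rank at most $j/2$. By the Eckart–Young theorem,
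$$\frac j2\,\sigma_j^2\le\sum_{t>j/2}\sigma_t^2\le\|R\|_F^2\le2k\beta n\le\frac{10k^2n^2}{j}.$$
So $\sigma_j\le\sqrt{20}\,kn/j$, and $|\det A|\le(\sqrt{20}\,k)^n\,n^n/n!\le(13k)^n$. □

A rounding bound of the order given in Theorem 2.4 can also be derived from Theorem 2.5 by the general result of JIANG & REIS [9].

## 3. THE INTERVAL DECOMPOSITION

Let $A$ be totally-balanced. By [8, Section 3], its rows and columns can be permuted in polynomial time into *standard greedy form*, in which

$$(3.1)\qquad i<i',\quad j<j',\quad a_{ij}=a_{ij'}=a_{i'j}=1\quad\Longrightarrow\quad a_{i'j'}=1 .$$

We assume this form. We first divide the ones into $\log N$ levels, each of which is essentially a direct sum of dominance matrices. Decomposing the levels separately would give $O(\log^2N)$ summands. We save a logarithm by showing that a row or column needs many summands at one level only if it is absent from many of the levels just below.

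Positions are compared coordinatewise, and $p\vee q$ denotes the coordinatewise maximum. For a one $p=(i,j)$, consider the graph of the first $i$ rows and the first $j$ columns. Let $K(p)$ be the vertex set of its component containing the edge $p$. The *level* of $p$ is $\lfloor\log|K(p)|\rfloor$, which lies between $1$ and $\lfloor\log N\rfloor$. Components of this kind are used by CAPELLI [3], and the grouping by size is modeled on the heavy paths of SLEATOR & TARJAN [14].

If $K(p)\subseteq K(q)$, then $p\le q$. If $p\le q$ and $K(p)$ meets $K(q)$, then $K(p)\subseteq K(q)$. In particular, levels do not decrease along a row or down a column.

LEMMA 3.2. *Let $H$ be a connected set of at least two vertices, with last row $i$ and last column $j$. Then $a_{ij}=1$ and $H\subseteq K(i,j)$.*

PROOF. Let $v_0,\dots,v_r$ be a shortest path in $H$ from row $i$ to column $j$, and suppose $r\ge3$. We have $v_2<v_0$ and $v_r>v_{r-2}$. Hence there is a $t$ with $v_{t+2}<v_t$ and $v_{t+3}>v_{t+1}$. By (3.1), $v_t$ is adjacent to $v_{t+3}$, which shortens the path. So $r=1$, and both statements follow. □

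Two ones $p,q$ of the same level are *linked* if one of $K(p),K(q)$ contains the other. The classes of the equivalence relation generated by linking are called *blocks*. Ones of the same level in a common row or column are linked. Thus distinct blocks of the same level have no row or column in common.

LEMMA 3.3. *If $p$ and $q$ belong to the same block, then $p\vee q$ is a one of $A$ and $K(p)\cup K(q)\subseteq K(p\vee q)$.*

PROOF. Let $\ell$ be the level of the block. Take a sequence from $p$ to $q$ in which consecutive members are linked. Suppose that the largest row $r$ used by the sequence exceeds the row of $p\vee q$. Consider a maximal run of consecutive members in row $r$. Let $v$ be its rightmost one, and let $u,u'$ be the members just before and after the run.

The rows of $u$ and $u'$ are smaller than $r$, so $K(u)$ and $K(u')$ are contained in $K(v)$. Each has at least $2^\ell$ elements, while $|K(v)|<2^{\ell+1}$. Therefore they meet. By Lemma 3.2, $u\vee u'$ is a one, and
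$$K(u)\cup K(u')\subseteq K(u\vee u')\subseteq K(v).$$
So $u\vee u'$ has level $\ell$ and can replace the run. This introduces no new row or column.

By repetition we remove all rows beyond that of $p\vee q$, and then in the same way all columns beyond that of $p\vee q$. Now apply Lemma 3.2 to the union of the sets $K$ along the sequence. □

Fix a block of level $\ell$. For a row $i$ of the block, let $f(i)$ be the first column in which the block meets that row. For a column $j$ of the block, let $g(j)$ be the first row in which the block meets that column. Let $Y$ be the set of positions $p$ such that $p\le q$ for some $q$ in the block.

LEMMA 3.4. *Let $i$ be a row and $j$ a column of the block. Then $(i,j)$ belongs to the block if and only if $j\ge f(i)$, $i\ge g(j)$ and $(i,j)\in Y$.*

PROOF. The conditions are clearly necessary. Assume that they hold, and put $p=(i,f(i))$. Since $(i,j)=p\vee(g(j),j)$, Lemma 3.3 shows that $(i,j)$ is a one with $K(p)\subseteq K(i,j)$. Choose $q\ge(i,j)$ in the block. Since $p\vee q=q$, the same lemma gives $K(p)\subseteq K(q)$. Hence $K(p)\subseteq K(i,j)\subseteq K(q)$. So $(i,j)$ has level $\ell$ and is linked to $p$. □

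A sequence of columns $j_1<\dots<j_w$ of the block is *increasing* if also $g(j_1)<\dots<g(j_w)$.

LEMMA 3.5. *Let $I$ be a set of rows and $J$ a set of columns of the block, and let $a$ be a positive integer. Suppose that every increasing sequence in $J$ has fewer than $2^a$ terms. Then the part of the block in $I\times J$ is a sum of $2a$ interval matrices, $a$ of each kind.*

PROOF. Let $d(j)$ be the largest length of an increasing sequence in $J$ ending at $j$. For a row $i\in I$, call a column $j\in J$

- *early* if $j<f(i)$ and $g(j)\le i$,
- *late* if $j\ge f(i)$ and $g(j)>i$.

If $j$ is early and $j'$ is late, then $j<j'$ and $g(j)<g(j')$, so $d(j)<d(j')$. Let $e(i)$ be the largest value of $d$ on an early column, or $0$ if there is none. A column with $d(j)\le e(i)$ is not late, and a column with $d(j)>e(i)$ is not early. By Lemma 3.4, the ones of the block in $I\times J$ therefore form the two disjoint sets
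$$\{(i,j)\in Y\mid d(j)-1<e(i),\ j\ge f(i)\},\qquad\{(i,j)\in Y\mid e(i)<d(j),\ i\ge g(j)\}.$$

The numbers $d(j)-1$, $d(j)$ and $e(i)$ can be written with $a$ binary digits. Classify the pairs with $d(j)-1<e(i)$ by the highest digit in which the two numbers differ. Each of the $a$ classes is a union of submatrices, one for each value of the common higher digits, and these submatrices have disjoint rows and disjoint columns. In each submatrix the conditions $j\ge f(i)$ and $(i,j)\in Y$ select consecutive columns from every row. So each class yields a row-interval matrix.

In the same way the second set yields $a$ column-interval matrices. □

For a column $j$ of the block, let $p$ be the nearest one of $A$ above $(g(j),j)$, and put $H_j=K(p)$. If there is no such one, let $H_j$ consist of column $j$ alone. The *gap* of column $j$ at level $\ell$ is $\gamma=\ell-\lfloor\log|H_j|\rfloor$. Then $1\le\gamma\le\ell$, and the column has no one whose level lies strictly between $\ell-\gamma$ and $\ell$. Gaps of rows are defined symmetrically.

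LEMMA 3.6. *An increasing sequence of columns whose gaps are all smaller than the integer $a$ has fewer than $2^a$ terms.*

PROOF. Let the sequence be $j_1<\dots<j_w$. By Lemma 3.3, each of its terms $j$ satisfies
$$H_j\subseteq K(g(j),j)\subseteq K(g(j_w),j_w).$$
The last set has fewer than $2^{\ell+1}$ elements, and $|H_j|\ge2^{\ell+1-a}$. It therefore suffices to show that the sets $H_j$ are disjoint.

Suppose that $H_j$ meets $H_{j'}$, where $j<j'$. Then $K(g(j),j)\cup H_{j'}$ is connected. Its last column is $j'$, and its last row $i$ is smaller than $g(j')$. By Lemma 3.2, $(i,j')$ is a one of level at least $\ell$. But all ones above $(g(j'),j')$ have level smaller than $\ell$. □

Condition (3.1) is preserved by transposition, so Lemmas 3.5 and 3.6 also hold with rows and columns interchanged.

THEOREM 3.7. *Every $n\times m$ totally-balanced matrix is the sum of $8\lfloor\log N\rfloor$ row-interval matrices and $8\lfloor\log N\rfloor$ column-interval matrices, some of which may be zero. They can be found in polynomial time.*

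PROOF. For $s\ge0$, let $A_{\ell s}$ consist of the ones of level $\ell$ for which the smaller of the row gap and the column gap lies in $[2^s,2^{s+1})$. These matrices add up to $A$, and $A_{\ell s}=0$ unless $2^s\le\ell$.

Within a block, $A_{\ell s}$ occupies two submatrices. In the first, the column gaps lie in $[2^s,2^{s+1})$ and the row gaps are at least $2^s$. In the second, the row gaps lie in $[2^s,2^{s+1})$ and the column gaps are at least $2^{s+1}$. Apply Lemmas 3.5 and 3.6 with $a=2^{s+1}$ to the first, and their transposes to the second. Since the blocks of level $\ell$ have disjoint rows and columns, $A_{\ell s}$ is a sum of $2^{s+2}$ interval matrices of each kind.

Number the summands of each kind by the integers $u$ with
$$8\ell-2^{s+3}<u\le8\ell-2^{s+2}.$$
All numbers lie between $1$ and $8\lfloor\log N\rfloor$. For fixed $\ell$, the ranges belonging to different $s$ are disjoint.

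Suppose that $A_{\ell s}$ and $A_{\ell's'}$ use the same number $u$, where $\ell'<\ell$. Then $8\ell-2^{s+3}<u<8\ell'$, so $\ell-2^s<\ell'<\ell$. Every nonzero row or column of $A_{\ell s}$ has gap at least $2^s$, and so contains no one of level $\ell'$. Thus summands of the same kind with the same number have no nonzero row or column in common. Their sum is again an interval matrix of that kind.

The sets $K(p)$ and the blocks are found by graph search, and the remaining steps are explicit. □

Combining Theorem 3.7 with Theorems 2.4 and 2.5 gives the following.

COROLLARY 3.8. *Let $A$ be totally-balanced and put $\Delta=144\log^2N+11$.*

*(a) If $A$ is square, then $|\det A|\le(208\log2n)^n$.*

*(b) For every feasible solution $x$ of (P) there is an integer vector $z$ with $d\le z\le d'$, $cz\le cx$, and $b_i-\Delta\le(Az)_i\le b_i'+\Delta$ for all $i$.*

For instance, suppose that $c\ge0$ and that all demands in the covering problem $\min\{cx\mid Ax\ge b,\ x\ge0\}$ are at least $\Delta/\varepsilon$. Rounding $1+\varepsilon$ times an optimal solution gives a feasible integer solution whose cost is within a factor $1+\varepsilon$ of the optimum.

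In the language of graphs, Theorem 3.7 says that the edges of a chordal bipartite graph on $N$ vertices can be partitioned into $O(\log N)$ convex bipartite graphs.

## 4. THE LOWER BOUNDS

The first bound uses the grid, whose singular values were exploited in a similar way by MATOUŠEK, NIKOLOV & TALWAR [12].

THEOREM 4.1. *There is a constant $c_1>0$ such that, for every sufficiently large $n$, some dominance matrix of order $n$ has determinant at least $(c_1\log n)^n$. This matrix is not a sum of fewer than $(c_1/13)\log n$ interval matrices.*

PROOF. Let $T$ be the lower triangular all-one matrix of order $s$. Its singular values are
$$\Big(2\sin\frac{(2t-1)\pi}{4s+2}\Big)^{-1}\ge\frac s{\pi t},\qquad t=1,\dots,s.$$
The matrix $T\otimes T$ is the dominance matrix of the $s\times s$ grid. There are $r=\sum_t\lfloor s/t\rfloor\ge\frac12s\ln s$ pairs $(t,t')$ with $tt'\le s$. Each gives a singular value of $T\otimes T$ of size at least $s/\pi^2$.

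By the Cauchy–Binet formula, the squares of the minors of order $r$ add up to at least $(s/\pi^2)^{2r}$. There are at most $(es^2/r)^{2r}$ such minors. So one of them has absolute value at least $(r/(e\pi^2s))^r\ge((\ln s)/54)^r$.

Take $s=\lfloor n^{1/3}\rfloor$, so that $r\le n^{2/3}$. Form the direct sum of $\lfloor n/r\rfloor$ copies of this submatrix and an identity matrix. It is a dominance matrix, as one sees by placing the copies far apart along a line of slope $-1$. After a permutation of the rows its determinant is at least $((\ln s)/54)^{n-r}$, which gives the first statement. The second follows from Theorem 2.5. □

For the rounding error we combine a union bound over random points with a Riesz product. Such products are due in this setting to HALÁSZ [7] and TEMLYAKOV [17]. The test function and the exponent come from the small ball estimate of TALAGRAND [16].

Put $\eta=2^{-21}$ and $B=48/\eta$. Let $h$ be large, $M=B^h$ and $m=hM$. Choose $m$ points $p_j=(x_j,y_j)$ independently and uniformly in $[0,1)^2$. For $\chi\in\{-1,1\}^m$ and $q\in[0,1)^2$ put
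$$D(q)=\sum_{p_j\le q}\chi_j .$$
Digits are taken in base $B$.

Let $w$ have period 1 and take the values $1,-1,-1,1$ on the four quarters of $[0,1)$. Put $W(u)=-\int_0^uw$. Let $\overline W(u)$ be the value of $W$ at the midpoint of the interval $[i/B,(i+1)/B)$ containing $u$. Then $|W|\le\frac14$ and $|W-\overline W|\le1/B$. Both $W$ and $\overline W$ change sign under a shift by $\frac12$, and each has absolute value at least $\frac18$ on half of $[0,1)$.

For $1\le s\le t\le h$, the *$(s,t)$-cells* are the rectangles of the grid with width $B^{s-h}$ and height $B^{-t}$. The $(t,t)$-cells are called *boxes*. There are $m$ boxes in all. Given a sign $\sigma_Q$ for each box $Q$, define
$$f_t(x,y)=\sigma_Q\,w(B^{h-t}x)\,w(B^ty),$$
where $Q$ is the $(t,t)$-cell containing $(x,y)$. Put
$$F=\prod_{t=1}^h(1+f_t)=1+\sum_{s\le t}F_{st},\qquad F_{tt}=f_t,\qquad F_{st}=f_sf_t\prod_{s<r<t}(1+f_r)\quad(s<t).$$
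On each $(s,t)$-cell we have $F_{st}=\kappa\,w(B^{h-s}x)\,w(B^ty)$ for a constant $\kappa$, with $|\kappa|\le2^{t-s-1}$ if $s<t$. Hence $\int F=1$. Since $F\ge0$, this gives $\int|F-1|\le2$.

When $F_{st}$ is integrated over $\{q\ge(x,y)\}$, only the cell containing $(x,y)$ contributes. The result is $\kappa B^{s-t}W(B^{h-s}x)W(B^ty)/M$. Summing over $s\le t$ we obtain
$$\big(\sigma_QW(B^{h-t}x)+\theta_t\big)\,W(B^ty)/M ,$$
where $|\theta_t|\le\frac14\sum_{r\ge1}2^{r-1}B^{-r}\le1/B$. The factor in parentheses depends only on $x$ and the first $t$ digits of $y$. We write $M$ times this expression as
$$\sigma_QW(B^{h-t}x)\overline W(B^ty)+\rho_t(x,y),\qquad|\rho_t|\le1/B .$$
For a $(t,t)$-cell $Q$ put $S_Q=\sum_{p_j\in Q}\chi_jW(B^{h-t}x_j)\overline W(B^ty_j)$, and put $Z=\sum_j\chi_j\sum_t\rho_t(p_j)$. Then

$$(4.2)\qquad2M\max|D|\ \ge\ M\int D\,(F-1)\ =\ \sum_Q\sigma_QS_Q+Z .$$

LEMMA 4.3. *With probability tending to one as $h\to\infty$, we have $Z\ge-\eta m\sqrt h/8$ for all $\chi$ and $\sigma$.*

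PROOF. Fix $\chi$, $\sigma$ and all $x_j$. For one point, reveal the digits of $y$ in order. The conditional mean of $\rho_t$ is zero up to and including digit $t$. Digit $t+1$ changes it by at most $1/B$. For $r\ge1$, digit $t+1+r$ changes it by at most $B^{-r}$, because $W$ has Lipschitz constant 1.

So the increments of the conditional mean of $\sum_t\rho_t$ have fixed bounds that are each at most $3/B$ and add up to at most $3h/B$. Over all points the squares of these bounds add up to at most $9mh/B^2$. Since $\eta/8=6/B$, Azuma's inequality gives failure probability at most $e^{-2m}$. There are $4^m$ pairs $(\chi,\sigma)$. □

LEMMA 4.4. *With probability tending to one as $h\to\infty$, we have $\sum_Q|S_Q|\ge\eta m\sqrt h/4$ for all $\chi$.*

PROOF. Call a term of $S_Q$ *large* if its factors $W$ and $\overline W$ both have absolute value at least $\frac18$. The number of large terms is binomial with mean $h/4$, and does not depend on $\chi$. Call $Q$ *rich* if this number is at least $h/8$. By the inequalities of Chebyshev and Markov, at least $m/2$ boxes are rich with probability at least $1-32/h$.

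Fix $\chi$, and call $Q$ *bad* if it is rich and $|S_Q|\le\eta\sqrt h$. Reveal all $x_j$ and the first digit of every $y_j$. Then proceed for $t=1,\dots,h$ as follows. First reveal digit $t+1$ of every $y_j$ modulo $B/2$. This fixes the absolute values of the terms for all $(t,t)$-cells. Next reveal the remaining bit of these digits, one cell at a time. These bits give the terms independent uniform signs.

By ERDŐS [5], a randomly signed sum having at least $r$ terms of absolute value at least $\frac1{64}$ lies in a given half-open interval of length $\frac1{32}$ with probability at most $r^{-1/2}$. Given everything revealed before its signs, a box is therefore bad with probability at most
$$(64\eta\sqrt h+1)\sqrt{8/h}\le2^{-12}$$
for large $h$. Hence $m/4$ specified boxes are all bad with probability at most $2^{-3m}$. There are at most $2^m$ sets of boxes and $2^m$ vectors $\chi$. So, with probability tending to one, every $\chi$ leaves at least $m/4$ rich boxes that are not bad. □

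THEOREM 4.5. *There is a constant $c_2>0$ such that, for infinitely many $m$, some dominance matrix $A$ with $m$ columns and at most $(m+1)^2$ rows satisfies*
$$\|A(z-x)\|_\infty\ge c_2\log^{3/2}N$$
*for $x=(\frac12,\dots,\frac12)$ and every $z\in\{0,1\}^m$.*

PROOF. Choose points for which the conclusions of Lemmas 4.3 and 4.4 hold. Take one row for each distinct set $\{j\mid p_j\le q\}$. Given $z$, put $\chi=2(z-x)$ and choose $\sigma_Q$ so that $\sigma_QS_Q=|S_Q|$. By (4.2),
$$2\|A(z-x)\|_\infty=\max|D|\ge\frac{\eta m\sqrt h}{16M}=\frac{\eta h^{3/2}}{16}.$$
Finally, $\log N=O(h)$. □

The worst rounding error for totally-balanced matrices thus lies between the orders $\log^{3/2}N$ and $\log^2N$.
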